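# The Price of Memoryless Convergence Diagnostics for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence diagnostic watches constant step-size SGD and multiplies the step size by a factor $r$ when progress appears to have stopped. An oracle diagnostic yields the rate $O(1/n)$. Pflug's test and the distance-based test, which were proposed to replace the oracle, are *memoryless*: they depend only on the gradients seen since the last restart. We determine how well any memoryless diagnostic can perform on a smooth, strongly convex objective with additive Gaussian noise. None reaches the oracle rate, and the best achievable rate is $\log\log n/n$. We also find the sharp constant. In the norm defined by the noise, the smallest expected sum of squared gradients over $N$ iterations is asymptotic to $\frac{2(1-r)}{\log(1/r)}\log N\log\log N$, whatever the dimension and the conditioning. A regression-based diagnostic that knows no problem parameter comes arbitrarily close to this constant. Every nearly optimal diagnostic must raise false alarms with probability close to $r$. Finally, the distance-based diagnostic almost surely has no polynomial rate.

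## 1. Introduction

A common way to tune SGD is to hold the step size constant until the iterates saturate, and then to reduce it. Large steps erase the initial condition quickly and small steps suppress the noise, so a well-timed sequence of reductions gives both benefits. The difficulty lies in the timing.

Pflug (1983) proposed to detect saturation from inner products of successive gradients. Chee & Toulis (2018) combined his test with step-size halving and left the analysis of the resulting method open. Pesme, Dieuleveut & Flammarion (2020) formalized the general scheme as the *Convergence-Diagnostic algorithm*. They proved that an oracle diagnostic gives the rate $O(1/n)$ and that Pflug's test fires too early. They then introduced a test based on the distance to the last restart point, and left open whether it restarts at the right times.

These two tests share a feature that the oracle lacks. Each applies one fixed rule to the gradients of the current stage, without using the step size or the earlier stages. As Section 3 explains, this is forced on any rule that looks only at the current stage and does not depend on a choice of units. We therefore ask: *what is the best rate that any such diagnostic can give?*

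Several other procedures use more information and fall outside this question. Kesten (1958) keeps a count over the whole run. Yaida (2019) and Lang et al. (2019) use the absolute position of the iterates. Sordello et al. (2020) and Li & Xie (2024) run auxiliary sequences. Plakhov & Cruz (2005) analyse a multiplicative sign rule whose limit may miss the optimum. We know of no earlier lower bound on the rate that holds for a whole class of diagnostics.

Iterated logarithms are familiar from tests of power one (Farrell, 1964; Robbins, 1970). Our lower bound uses an idea from that literature, a change of measure over many time windows, in a form close to that of Chen & Li (2015). In stochastic optimization, iterated logarithms appear in bounds that hold simultaneously for all times (Chen et al., 2025) and in adaptation to an unknown initial distance (Carmon & Hinder, 2022). Aolaritei & Jordan (2025) use time-uniform bounds to decide when to stop SGD. Our loss is of a different kind, because it affects the mean squared error at a fixed time, for which $1/n$ is otherwise attainable.

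This paper establishes three results.

- We prove a lower bound for every memoryless diagnostic, including those designed with full knowledge of the problem.
- We construct a diagnostic that approaches this bound, constant included, without knowing the curvature, the noise or the initial distance.
- We show that the distance-based diagnostic, with its counter reset at each restart, almost surely leaves an error of at least a negative power of $\log n$ infinitely often.

Section 2 fixes the setting and Section 3 states the main theorem. Section 4 contains the negative results and Section 5 the new diagnostic. Complete proofs are in the appendix.

## 2. Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$, with minimizer $\theta^*$, from a deterministic point $\theta_0$.

**Assumption 1 (Objective).** The function $f$ is $\mu$-strongly convex. Its gradient $f'$ is $L$-Lipschitz and is differentiable at $\theta^*$.

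**Assumption 2 (Gaussian noise).** At iteration $n$ we observe $g_n=f'(\theta_{n-1})+\xi_n$, where the $\xi_n$ are i.i.d. $\mathcal N(0,\Sigma)$ and $\Sigma\succ0$.

Differentiability at $\theta^*$ is used only for the constant in the upper bound.

Fix $\gamma_0\in(0,1/(2L))$ and $r\in(0,1)$, and put $\gamma_k=\gamma_0r^k$ and $\lambda=\log(1/r)$. The algorithm runs in stages. Stage $k$ starts at time $n_k$, with $n_0=0$, and performs
$$\theta_n=\theta_{n-1}-\gamma_kg_n$$
until the diagnostic fires. Its length is $\tau_k=n_{k+1}-n_k$, which may be infinite.

Writing $\|v\|_A^2=v^\top Av$, we measure performance by the cumulative error
$$R_N=\sum_{n=0}^{N-1}\|f'(\theta_n)\|_{\Sigma^{-1}}^2 .$$
Each term is within constant factors of $\|\theta_n-\theta^*\|^2$. If $f$ is quadratic with Hessian $H$ and $\Sigma=\sigma^2H$, then $\sigma^2R_N/2$ is exactly the cumulative excess risk. The oracle rate of Pesme et al. (2020) corresponds to $\mathbb ER_N=O(\log N)$.

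## 3. Memoryless diagnostics and their best rate

**Definition 3.** A *memoryless diagnostic* is a stopping time $\tau\ge1$ of a sequence of gradients $g_1,g_2,\dots$, possibly using an independent random seed. The same rule is applied to the gradients of every stage, with a fresh seed. Let $\mathbb Q_g$ be the law under which the $g_i$ are i.i.d. $\mathcal N(g,\Sigma)$. The *false-alarm probability* of the diagnostic is
$$p=\mathbb Q_0(\tau<\infty).$$

Under $\mathbb Q_0$ the iterates form a random walk, which never becomes stationary, so any alarm is false.

To see why the definition is natural, take a rule that may use the step size, the iterates and the gradients of the current stage. Change the origin and the units by setting $\tilde\theta=a\theta+v$ and $\tilde f(\tilde\theta)=af(\theta)$, with $a>0$. The same run now has step size $a\gamma$ and an arbitrary starting point, while its gradients are unchanged. A rule that is invariant under these changes is therefore memoryless.

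**Theorem 4.** *Under Assumptions 1 and 2, with the infima taken over all memoryless diagnostics,*
$$\inf_\tau\ \liminf_{N\to\infty}\frac{\mathbb ER_N}{\log N\log\log N}\;=\;\inf_\tau\ \limsup_{N\to\infty}\frac{\mathbb ER_N}{\log N\log\log N}\;=\;\frac{2(1-r)}{\log(1/r)} .$$
*No memoryless diagnostic gives $\mathbb E\|\theta_n-\theta^*\|^2=o(\log\log n/n)$, and there is one that gives $O(\log\log n/n)$.*

The theorem follows from Propositions 5 and 7 below. Three comments are in order.

- The constant depends only on $r$. For step-size halving it equals $1/\log2$.
- In the lower bound, the rule may be tailored to $f$, $\Sigma$, $\theta_0$, $\gamma_0$ and $r$. What it lacks is information carried over from earlier stages, such as the index $k$.
- The statement is asymptotic. The lower-order terms depend on the problem and may dominate at practical horizons.

## 4. False alarms and the cost of a restart

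### 4.1. A lower bound for every diagnostic

**Proposition 5.** *Under Assumptions 1 and 2, consider a memoryless diagnostic with false-alarm probability $p$. Then*
$$\text{(i)}\qquad\liminf_{N\to\infty}\frac{\mathbb ER_N}{\log N\log\log N}\ge\frac{2(1-p)}{\lambda}.$$
*If $p>r$, then also*
$$\text{(ii)}\qquad\liminf_{N\to\infty}\frac{\log\mathbb ER_N}{\log N}\ge\min\Big\{\frac12,\ 1-\frac{\log(1/p)}{\lambda}\Big\}>0 .$$

*Sketch of proof.* Appendix B has the details. A good run passes through $K\approx\log N/\lambda$ stages. A fraction $p$ of them end in an early false alarm, and the others end on their own time scale $1/\gamma_k$. Under $\mathbb Q_0$ the rule has a total probability of at most one to share among these $K$ scales. Firing reliably at a typical scale therefore requires a log-likelihood ratio of about $\log K$ against pure noise. To first order, this ratio is half the error accumulated during the stage, which gives (i).

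For (ii), a run of $j$ false alarms has probability about $p^j$ and multiplies the time needed to remove the current error by $r^{-j}$. ∎

Part (i) for $p\le r$ and part (ii) for $p>r$ give the lower bound on $\mathbb ER_N$ in Theorem 4. Summing over $n$ then excludes the rate $o(\log\log n/n)$.

The proposition also shows that false alarms are needed for optimality. A diagnostic whose constant is within $\delta$ of the optimum must satisfy
$$r-\lambda\delta/2\le p\le r .$$
A false alarm lowers the step size without paying for evidence, and this helps until long runs of them become too likely. For $r=1/2$, a diagnostic that almost never errs loses a factor of about two or more.

### 4.2. Failure of the distance-based diagnostic

Pflug's test with a fixed burn-in has $p=1$. Indeed, under $\mathbb Q_0$ the sum $\sum_{i\le n}\langle g_i,g_{i+1}\rangle$ has lower limit $-\infty$, by the central limit theorem for $1$-dependent sequences and the zero-one law. The distance-based diagnostic also has $p=1$, and we can describe its failure on almost every run.

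Within a stage, let $W_n=g_1+\dots+g_n$, so that the distance to the restart point is $\gamma\|W_n\|$. The diagnostic (Pesme et al., 2020, Algorithm 4) uses integer test times $t_j$ with $t_{j+1}/t_j\to q>1$. It fires at time $t_{j+1}$ if
$$\frac{\log\|W_{t_{j+1}}\|^2-\log\|W_{t_j}\|^2}{\log t_{j+1}-\log t_j}<\mathrm{thresh}.$$
The step size cancels from this slope, so the rule is memoryless.

**Proposition 6.** *Under Assumptions 1 and 2, consider the distance-based diagnostic with any $q>1$, any $\mathrm{thresh}\in(0,2]$ and any burn-in. Then $p=1$, and there is $a<\infty$ such that, almost surely,*
$$\|\theta_n-\theta^*\|^2\ge(\log n)^{-a}\quad\text{for infinitely many }n .$$

The proof is in Appendix C. Here the test times are counted from the last restart, in keeping with the convention that the reference point of the test is the restart point. An implementation that schedules its tests on the global iteration counter has memory and is not covered. The proposition is asymptotic and does not contradict good behaviour over a finite horizon.

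## 5. A regression-based diagnostic

The lower bound says that a stage must collect a log-likelihood ratio of about $\log\log(1/\gamma)$ against pure noise. We design a rule that stops as soon as it has done so.

The rule regresses the gradients on the iterates, as in the unit-root test of Dickey & Fuller (1979). It evaluates the fit with the split likelihood ratio of Wasserman et al. (2020). Curvature can become visible while the iterates are still travelling, so we also require the squared displacement to be at most the sum of the squared steps.

Write $\varphi(\cdot\,;g,S)$ for the density of $\mathcal N(g,S)$, and set $W_0=0$. Empirical covariances are centered and normalized by the number of samples.

> **Algorithm 1: Regression-based diagnostic**
>
> **Input:** $p_0\in[0,1)$, $\alpha\in(0,1)$, $\varepsilon\in(0,1/2)$.
>
> With probability $p_0$, fire after the first step. Otherwise, at each time $n=t_j:=\lceil(2d+4)\varepsilon^{-1}(1+\varepsilon)^j\rceil$, $j\ge4$, set $m=\lfloor\varepsilon n\rfloor$ and do the following.
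>
> 1. From the indices $i\le m$, compute the affine least-squares fit $\hat g$ of $g_i$ on $W_{i-1}$, and the empirical covariance $\hat\Sigma$ of the $g_i$.
> 2. From the indices $m<i\le n$, compute the empirical mean $\bar g$ and covariance $S$ of the $g_i$.
> 3. Set $\Lambda_n=\prod_{i=m+1}^n\varphi(g_i;\hat g(W_{i-1}),\hat\Sigma)\big/\varphi(g_i;\bar g,S)$.
> 4. **Fire** if $\Lambda_n\ge j\log^2j/\alpha$ and $\|W_n\|^2\le\sum_{i\le n}\|g_i\|^2$.

All these quantities are well defined almost surely and can be computed from running sums. The decision does not change if the gradients are rescaled.

**Proposition 7.** *Under Assumptions 1 and 2, Algorithm 1 with $p_0+\alpha<r$ satisfies*
$$\limsup_{N\to\infty}\frac{\mathbb ER_N}{\log N\log\log N}\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{2(1-p_0)}{\lambda}.$$
*If $p_0+\alpha<r^2$, then also $\mathbb E\|\theta_n-\theta^*\|^2=O(\log\log n/n)$.*

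The proof is in Appendix D. Letting $p_0\uparrow r$ and $\alpha,\varepsilon\downarrow0$ completes the proof of Theorem 4. None of these choices depends on $f$, $\Sigma$ or $\theta_0$.

## Conclusion

A memoryless diagnostic has to rediscover the time scale of the dynamics at every stage. Under Gaussian noise this costs a factor $\log\log n$, with a cumulative constant that depends only on the decay factor. A diagnostic that aims at the oracle rate must therefore use more than the gradients of the current stage. It would be interesting to know how much memory is needed, and what the constant becomes for other noise distributions.

## Organization of the Appendix

Appendix A collects basic estimates. Appendices B, C and D prove Propositions 5, 6 and 7.

Throughout, $\theta^*=0$. We write $\mathbb P_{\theta,\gamma}$ for the law of SGD started at $\theta$ with constant step size $\gamma\le\gamma_0$, and we put
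$$u=\|\theta\|^2/\gamma,\qquad u_k=\|\theta_{n_k}\|^2/\gamma_k .$$
Given the past at time $n_k$, stage $k$ follows $\mathbb P_{\theta_{n_k},\gamma_k}$ up to time $\tau$. Its *cost* is $R_{n_{k+1}}-R_{n_k}$.

The positive constants $c,C$ may change from line to line. They may depend on the problem, the diagnostic, and any fixed tolerance or moment order. They do not depend on $n,k,N$, or on the pair $(\theta,\gamma)$.

## A. Basic estimates

The map $\theta\mapsto\theta-\gamma f'(\theta)$ fixes $0$ and is $(1-\gamma\mu)$-Lipschitz. Hence, under $\mathbb P_{\theta,\gamma}$ and for $l\le n$,
$$\text{changing }\xi_l\text{ by }v\text{ changes }\theta_n\text{ by at most }\gamma(1-\gamma\mu)^{n-l}\|v\|.\tag{1}$$
We use Gaussian concentration for Lipschitz functions. We also use the Maurey–Pisier inequality (Pisier, 1986): if $F$ is a locally Lipschitz function of a standard Gaussian vector and $s\ge1$, then $\|F-\mathbb EF\|_{L^s}\le C_s\|\nabla F\|_{L^s}$, with $C_s$ independent of the dimension.

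**Lemma 8 (Moments).** *Let $\theta_n^\circ$ be the chain started at $0$ with the same step size and noise, and let $G=\sup_n\|\theta^\circ_n\|^2/(\gamma\sqrt{1+\gamma n})$. For every $s\ge1$,*
$$\|\theta_n\|\le(1-\gamma\mu)^n\|\theta\|+\|\theta_n^\circ\|,\qquad\|\theta_n^\circ\|_{L^s}\le C\sqrt\gamma,\qquad\|G\|_{L^s}\le C .$$

*Proof.* The first bound follows from the contraction. The recursion
$$\mathbb E\|\theta^\circ_n\|^2\le(1-\gamma\mu)^2\,\mathbb E\|\theta^\circ_{n-1}\|^2+\gamma^2\operatorname{Tr}\Sigma$$
gives the second for $s=2$. By (1), $\theta_n^\circ$ is a $\sqrt{\gamma/\mu}$-Lipschitz function of the noise, which gives it for every $s$.

Now cut time into blocks of $\lceil1/\gamma\rceil$ steps. The maximum of $\|\theta_n^\circ\|$ over a block is at most its initial value, plus $\gamma L\sum\|\theta^\circ_i\|$, plus $\gamma$ times the largest norm of a partial sum of the noise in the block. Each term has $L^s$ norm $O(\sqrt\gamma)$. Thus $\mathbb EG^s\le C\sum_{j\ge0}(1+j)^{-s/2}$, which is finite for $s>2$. ∎

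**Lemma 9 (Change of measure).**

*(a) On the seed and the first $n$ gradients, the total variation distance between $\mathbb P_{\theta,\gamma}$ and $\mathbb Q_0$ is at most $C\sqrt{n(\|\theta\|^2+\gamma)}$.*

*(b) If $n\le1/\gamma$, the corresponding distance to $\mathbb Q_{f'(\theta)}$ is at most $C\gamma n\sqrt{1+n\|\theta\|^2}$.*

*(c) For every set $I$ of integers and all $h,\eta>0$,*
$$\mathbb P_{\theta,\gamma}(\tau\in I,\ R_\tau\le2h)\le e^{(1+\eta)h}\,\mathbb Q_0(\tau\in I)+e^{-\eta^2h/4}.$$

*Proof.* The Kullback–Leibler divergence of $\mathbb P_{\theta,\gamma}$ from $\mathbb Q_g$ is $\frac12\sum_{i<n}\mathbb E\|f'(\theta_i)-g\|^2_{\Sigma^{-1}}$. Lemma 8 gives $\mathbb E\|\theta_i\|^2\le C(\|\theta\|^2+\gamma)$. Summing the steps then gives $\mathbb E\|\theta_i-\theta\|^2\le C\gamma^2(i^2\|\theta\|^2+i)$ for $i\le1/\gamma$. Pinsker's inequality yields (a) and (b).

For (c), regard $\theta_i=\theta-\gamma W_i$ as a function of the gradients. The density with respect to $\mathbb Q_0$ at time $n$ is
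$$\exp(M_n+R_n/2),\qquad M_n=\sum_{i\le n}\big\langle\Sigma^{-1}f'(\theta_{i-1}),\,g_i-f'(\theta_{i-1})\big\rangle .\tag{2}$$
On the part of the event where $M_\tau\le\eta h$, this density is at most $e^{(1+\eta)h}$, which gives the first term. On the remaining part, the mean-one $\mathbb P_{\theta,\gamma}$-martingale $\exp(\eta M_n/2-\eta^2R_n/8)$ exceeds $e^{\eta^2h/4}$. The maximal inequality gives the second term. ∎

The next lemma holds for the full algorithm, whatever the diagnostic does after time $n_k$.

**Lemma 10 (Inertia).** *Given the past at time $n_k<\infty$, with probability at least $1-Ce^{-cu_k}$,*
$$\|\theta_n\|\ge\|\theta_{n_k}\|/2\qquad\text{for all }n_k\le n\le n_k+1/(4L\gamma_k).$$

*Proof.* Let $\Delta$ be the largest value of $\|\theta_n-\theta_{n_k}\|$ on this interval. Let $Z$ be the largest norm of a partial sum of the noise weighted by the step sizes. Then $\Delta\le(\|\theta_{n_k}\|+\Delta)/4+Z$, so the claim holds when $Z\le\|\theta_{n_k}\|/8$. The step sizes are predictable and at most $\gamma_k$. The exponential maximal inequality, applied to each coordinate, gives $\mathbb P(Z>z)\le Ce^{-cz^2/\gamma_k}$. ∎

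## B. Proof of Proposition 5

We first show that a small cumulative error constrains every stage.

**Lemma 11.** *There is $c_0>0$ such that the following holds. Let $N\ge4$, $K\ge1$ and $B\ge1$ satisfy $B/\gamma_K\le c_0N$. With probability at least $1-CK(1+\mathbb ER_N)/B$,*
$$n_{K+1}\le N/2,\qquad\text{and}\qquad\tau_k\le B/\gamma_k,\quad u_k\le B\quad\text{for all }k\le K .$$

*Proof.* Let $\nu_k$ be the number of steps of stage $k$ among the first $N$ iterations. Put $\gamma=\gamma_k$ and $b=\lceil1/\gamma\rceil$, and cut the stage into blocks of $2b$ steps. For each block that is started before time $N$, count time from its beginning and define
$$Y=\gamma^2\sum_{i=0}^{b-1}\|\xi_{i+1}+\dots+\xi_{i+b}\|^2 .$$
We have $\mathbb EY\ge c$ and $\mathbb EY^2\le C$, so $\mathbb E\min(Y,1)\ge c$ by the Paley–Zygmund inequality. In a block that is completed within the stage and by time $N$,
$$\gamma(\xi_{i+1}+\dots+\xi_{i+b})=\theta_i-\theta_{i+b}-\gamma\sum_{l=i}^{i+b-1}f'(\theta_l).$$
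Squaring and summing over $i$ gives $Y\le C\sum_{l<2b}\|f'(\theta_l)\|^2_{\Sigma^{-1}}$.

Whether a block is started is decided before its noise is drawn, and at most one started block is incomplete. The expected number of started blocks is therefore at most $C(1+\mathbb ER_N)$, so
$$\gamma_k\,\mathbb E\nu_k\le C(1+\mathbb ER_N).$$
By Markov's inequality, $\nu_k\le B/\gamma_k$ for all $k\le K$, outside an event of the allowed probability. These bounds sum to at most $N/2$ if $c_0$ is small. Hence all these stages end by time $N/2$, and $\nu_k=\tau_k$.

Finally, suppose that $n_k\le N/2$ and $u_k>B$ for some $k\le K$. For small $c_0$, the interval in Lemma 10 ends before time $N$. That lemma gives $R_N\ge cB$, except with probability $Ce^{-cB}\le C/B$ for each $k$. Markov's inequality for $R_N$ finishes the proof. ∎

**Proof of (i).** It suffices to consider those $N$ for which $\mathbb ER_N\le\log^2N$. Fix $\eta\in(0,1)$ and set
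$$K=\lfloor(1-\eta)\log N/\lambda\rfloor,\qquad B=K^4,\qquad h=(1-\eta)\log K .$$
The event $\mathcal G$ of Lemma 11 has probability $1-O(1/K)$. Let $I_k$ be the set of integers in $(K^{-5}/\gamma_k,\ K^4/\gamma_k]$. On $\mathcal G$, every stage $k\le K$ is of at least one of three types.

*Early stages* have $u_k\le K^4$ and $\tau_k\le K^{-5}/\gamma_k$. By Lemma 9(a), a given stage is early with probability at most $p+CK^{-1/2}$.

*Cheap stages* have $\tau_k\in I_k$ and cost at most $2h$. An integer belongs to at most $1+9\log K/\lambda$ of the sets $I_k$, so $\sum_k\mathbb Q_0(\tau\in I_k)\le C\log K$. By Lemma 9(c), the expected number of cheap stages is at most
$$CK^{1-\eta^2}\log K+(K+1)e^{-\eta^2h/4}=o(K).$$

*The remaining stages* cost more than $2h$, and they end before time $N$.

It follows that $\mathbb ER_N\ge2h(1-p-o(1))K$. Let $N\to\infty$ and then $\eta\to0$. ∎

**Proof of (ii).** Fix $a>0$ smaller than the claimed exponent, and put $p'=r^{1-a}<p$. We show that $\mathbb ER_N\ge cN^a$ for all large $N$. We may assume that $\mathbb ER_N<N^a$ for infinitely many $N$.

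*Step 1: some restarts are close to the optimum.* For these $N$, apply Lemma 11 with $B=N^{a'}$, where $a<a'<1/2$, and with $\gamma_K$ of order $N^{-1/2}$. Its event has probability tending to one, and $B\gamma_K\to0$. So for every $\delta>0$ there are arbitrarily large $k$ with
$$\mathbb P(n_k<\infty,\ \|\theta_{n_k}\|\le\delta)>0.\tag{3}$$

*Step 2: false alarms can follow one another.* Choose $t$ and $A$ such that the event
$$E=\{\tau\le t,\ \max_{i\le\tau}\|g_i\|\le A\}$$
has $\mathbb Q_0(E)>p'$. By Lemma 9(a), there is $\delta>0$ such that $\mathbb P_{\theta,\gamma}(E)\ge p'$ whenever $\|\theta\|\le2\delta$ and $\gamma\le\delta$. Fix $k$ satisfying (3), $\gamma_k\le\delta$ and $tA\gamma_k/(1-r)\le\delta$. On the event in (3), the iterates stay in the ball of radius $2\delta$ as long as the stages from $k$ on all realize $E$.

*Step 3: such a run can avoid the optimum.* Let $D$ be the support of the law of $W_\tau$ on $E$. This set is the same under $\mathbb Q_0$ and under every $\mathbb P_{\theta,\gamma}$, since these laws are equivalent up to time $t$. It is bounded, and it has more than one point because each $W_n$ has a density.

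Take $z$ in the support of $\theta_{n_k}$ on the event in (3). We can choose $v_j\in D$ such that $z_\infty=z-\sum_{j\ge k}\gamma_jv_j\ne0$. With positive probability, any fixed number of stages realize $E$ with sums arbitrarily close to these $v_j$. Taking $k_1$ large, we obtain an event of positive probability with the following properties: $n_{k_1}\le C$, the stages $k,\dots,k_1-1$ realize $E$, and every continuation of the run keeps $\|\theta_n\|\ge\|z_\infty\|/2$ for $n\ge n_{k_1}$.

*Step 4: conclusion.* For any large $N$, let $K$ be the first index with $\gamma_K\le1/(4LN)$. The run continues through stage $K-1$ with probability at least $c(p')^K\ge cN^{a-1}$. In that case $n_K\le C+tK\le N/2$, and Lemma 10 gives $R_N\ge cN$ with conditional probability at least $1/2$. Hence $\mathbb ER_N\ge cN^a$. ∎

## C. Proof of Proposition 6

*Step 1: pure noise.* Work under $\mathbb Q_0$, take $j$ large, and condition on the gradients up to time $t_j$. With probability at least $1/2$ we have $\|W_{t_{j+1}}\|\ge c_1\sqrt{t_{j+1}}$, for a small constant $c_1$. Independently, with probability bounded below,
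$$\|W_{t_{j+2}}-W_{t_{j+1}}\|\le\tfrac12\big(q^{\mathrm{thresh}/2}-1\big)c_1\sqrt{t_{j+1}} .$$
These two events force the diagnostic to fire by time $t_{j+2}$. Hence $\mathbb Q_0(\tau>t)\le Ct^{-b}$ for some $b>0$, and $p=1$.

*Step 2: the restart points cannot converge quickly.* Put $a_0=4+2/b$. Let $\Omega_0$ be the event that all stages end and that $\|\theta_{n_k}\|^2\le k^{-a_0}$ for all large $k$. We show that $\mathbb P(\Omega_0)=0$.

If $\|\theta_{n_k}\|^2\le k^{-a_0}$, then Step 1 and Lemma 9(a) bound the conditional probability of $\tau_k>k^{2/b}$ by $Ck^{-2}$. By Lemma 8, the first $k^{2/b}$ steps of the stage have expected cost at most $Ck^{-4}$. Both bounds are summable, so $R_\infty<\infty$ almost surely on $\Omega_0$.

Let $\mathbb Q$ be the law of the whole algorithm when every gradient is replaced by pure noise. Formula (2) still gives the density of $\mathbb P$ with respect to $\mathbb Q$ at each finite time. On $\{R_\infty<\infty\}$ the martingale $M_n$ converges, so these densities are almost surely bounded. Let $\Omega_A$ be the event that they are all at most $A$, for $A\ge1$. Then $\mathbb P(E\cap\Omega_A)\le A\,\mathbb Q(E)$ for every finite-time event $E$, and hence for every event by the monotone class theorem. It therefore suffices to show that $\mathbb Q(\Omega_0)=0$.

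Under $\mathbb Q$ we have $\theta_{n_k}=\theta_0-\sum_{j<k}\gamma_jV_j$, where the $V_j$ are i.i.d. copies of $W_\tau$ and have no atoms. Given $V_1,V_2,\dots$, at most one value of $V_0$ makes this sequence converge to $0$. So $\mathbb Q(\Omega_0)=0$.

*Step 3: from stages to iterations.* If some stage never ends, then $\theta_n\not\to0$ because $\xi_n\not\to0$, and the claim holds. Otherwise, almost surely $\|\theta_{n_k}\|^2>k^{-a_0}$ for infinitely many $k$. By Lemma 10 and the Borel–Cantelli lemma, all but finitely many of these $k$ satisfy
$$\|\theta_n\|^2\ge k^{-a_0}/4\qquad\text{at }n=n_k+\lfloor1/(4L\gamma_k)\rfloor .$$
At such times $\log n\ge\lambda k/2$ for large $k$. The proposition follows with $a=a_0+1$. ∎

## D. Proof of Proposition 7

In this appendix $\tau$ is the stopping time of Algorithm 1.

### D.1. Early restarts

The pair $(\bar g,S)$ maximizes the Gaussian likelihood of the second segment. Replacing it by $(g,\Sigma)$ can only increase $\Lambda_n$, and the resulting product has mean one under $\mathbb Q_g$. Therefore, for every $g\in\mathbb R^d$,
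$$\mathbb Q_g(\tau=t_j)\le\frac{\alpha}{j\log^2j},\qquad\mathbb Q_g(\tau<\infty)\le p_0+\alpha .\tag{4}$$

**Lemma 12.** *For all $M,\eta>0$, if $\gamma$ is small enough and $u$ is large enough, then $\mathbb P_{\theta,\gamma}(\tau\le M/\gamma)\le p_0+\alpha+\eta$.*

*Proof.* Let $g=f'(\theta)$ and $n_*=u^{-1/2}/\gamma$. By (4) and Lemma 9(b),
$$\mathbb P(\tau\le n_*\text{ or }\tau=1)\le p_0+\alpha+Cu^{-1/4}.$$
We show that, with high probability, the displacement condition fails at every test time in $(n_*,M/\gamma]$.

Fix $\delta>0$ and note that $n_*\|g\|^2\ge\mu^2\sqrt u$. Apply the inequalities of Doob and Markov along dyadic times. With probability at least $1-C/(\delta^2\sqrt u)$, for all $n>n_*$,
$$\max_{i\le n}\|\xi_1+\dots+\xi_i\|\le\delta n\|g\|,\qquad\sum_{i\le n}\|\xi_i\|^2\le\delta^2n^2\|g\|^2 .$$
Work on this event, and let $n\in(n_*,M/\gamma]$ be a test time. Let $\vartheta_i$ be noiseless gradient descent started at $\theta$. Its steps contract, so $\|f'(\vartheta_i)\|\le\|g\|$. Grönwall's lemma gives $\|\theta_i-\vartheta_i\|\le e^{LM}\delta\gamma n\|g\|$ for $i\le n$. Consequently, with $C_M$ independent of $\delta$,
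$$\frac{\big(\sum_{i\le n}\|g_i\|^2\big)^{1/2}}{n\|g\|}\le\frac1{\sqrt n}+C_M\delta,\qquad\frac{\|W_n\|}{n\|g\|}\ge\frac{\|\vartheta_n-\theta\|}{\gamma n\|g\|}-C_M\delta .$$
There are two cases.

- If $\gamma nL\le1/2$, the last ratio is at least $3/4$, because $\|f'(\vartheta_i)-g\|\le L\gamma i\|g\|$. Also $1/\sqrt n\le1/2$.
- If $\gamma nL>1/2$, that ratio is at least some $c_M>0$, because $\|\vartheta_n-\theta\|\ge(1-e^{-\gamma\mu n})\|g\|/L$. Also $1/\sqrt n\le\sqrt{2L\gamma}$.

For small $\delta$ and $\gamma$, both cases give $\|W_n\|^2>\sum_{i\le n}\|g_i\|^2$. ∎

### D.2. Length and cost of a stage

By contraction, the constant step-size chain has a unique stationary law $\pi_\gamma$. It satisfies $\|\theta\|_{L^s}\le C\sqrt\gamma$ by Lemma 8, and $\mathbb E_{\pi_\gamma}f'(\theta)=0$. Under $\pi_\gamma$, let $\psi_\gamma$ be the affine least-squares fit of $f'(\theta)/\sqrt\gamma$ on $z=\theta/\sqrt\gamma$. Define
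$$S_\gamma=\Sigma+\mathbb E_{\pi_\gamma}[f'f'^\top],\qquad I_\gamma=\tfrac12\mathbb E_{\pi_\gamma}\|\psi_\gamma(z)\|^2_{S_\gamma^{-1}},\qquad J_\gamma=\gamma^{-1}\mathbb E_{\pi_\gamma}\|f'\|^2_{\Sigma^{-1}} .$$
We will see that evidence accumulates at rate $\gamma I_\gamma$ and cost at rate $\gamma J_\gamma$.

For a unit vector $v$, stationarity of $\operatorname{Var}\langle v,\theta\rangle$ gives
$$\operatorname{Cov}\big(\langle v,\theta\rangle,\langle v,f'(\theta)\rangle\big)\ge\gamma\,v^\top\Sigma v/2 .$$
Moreover $\psi_\gamma(z)$ has the same covariance with $z$ as $f'(\theta)/\sqrt\gamma$. The Cauchy–Schwarz inequality and the moment bounds thus give $\operatorname{Cov}(z)\succeq c\,\mathrm{Id}$ and $c\le I_\gamma\le C$. Also $J_\gamma\le C$.

As $\gamma\to0$ we have $S_\gamma\to\Sigma$. The mean squared residual of the fit is at most $\gamma^{-1}\mathbb E_{\pi_\gamma}\|f'(\theta)-f''(0)\theta\|^2$. This tends to $0$, by differentiability at $0$ and uniform integrability of $\|z\|^2$. Hence
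$$J_\gamma/I_\gamma\to2\qquad\text{as }\gamma\to0.\tag{5}$$

Put $\ell_\gamma=\log\log(e^e+1/\gamma)$.

**Lemma 13.** *Fix $\kappa>\frac{1+\varepsilon}{1-\varepsilon}$ and $s\ge1$, and let $v_0=\kappa\ell_\gamma/I_\gamma+C(1+u)$ with $C$ large enough. Then*
$$\mathbb P_{\theta,\gamma}(\gamma\tau>v)\le Cv^{-s}\quad\text{for all }v\ge v_0,\tag{6}$$
$$\mathbb E_{\theta,\gamma}R_\tau\le(1-p_0)\,\kappa\,(J_\gamma/I_\gamma)\,\ell_\gamma+C(1+u).\tag{7}$$

*Proof.* Condition on the initial coin not firing. Let $n=t_j$ be a test time with $\gamma n\ge1+u$, and put $z_i=\theta_{i-1}/\sqrt\gamma$ and $y_i=g_i/\sqrt\gamma$.

*Step 1: empirical moments.* Fix a small $\delta>0$. On each of the two segments, consider the averages of
$$z_i,\qquad z_iz_i^\top,\qquad y_i,\qquad y_iz_i^\top,\qquad g_ig_i^\top/\sqrt\gamma .$$
We claim that if $\gamma n\ge C(1+u)$, then with probability at least $1-C(\gamma n)^{-s}$ they are all within $\delta$ of their stationary means.

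Both segments have length at least $cn$. By Lemma 8, $\sum_{i\le n}\|z_i\|^2_{L^{2s}}\le C(u/\gamma+n)\le Cn$. Substituting $g_i=f'(\theta_{i-1})+\xi_i$ produces two kinds of terms.

The first kind are averages of the martingale differences $\xi_i/\sqrt\gamma$, $\xi_iz_i^\top/\sqrt\gamma$, $\xi_if'(\theta_{i-1})^\top/\sqrt\gamma$ and $(\xi_i\xi_i^\top-\Sigma)/\sqrt\gamma$. By Burkholder's inequality, their $L^{2s}$ norms are at most $C(\gamma n)^{-1/2}$.

The second kind are bounded multiples of an average $F$ of $\phi(\theta_{i-1})$, where $\phi$ is a coordinate of $(\theta,f'(\theta))/\sqrt\gamma$ or a product of two such coordinates. Coupling with a stationary chain driven by the same noise gives
$$|\mathbb E\phi(\theta_i)-\mathbb E_{\pi_\gamma}\phi|\le C(1+u)(1-\gamma\mu)^i .\tag{8}$$
So the bias of $F$ is at most $C(1+u)/(\gamma n)$. By (1) and Young's convolution inequality, its gradient with respect to the noise satisfies
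$$\|\nabla F\|^2\le\frac{C}{\gamma n^2}\sum_{i\le n}(1+\|z_i\|^2).$$
The Maurey–Pisier inequality gives $\|F-\mathbb EF\|_{L^{2s}}\le C(\gamma n)^{-1/2}$. The claim follows from Markov's inequality.

*Step 2: the evidence.* Work on the event of Step 1. In this step, the constants in $O(\cdot)$ do not depend on $\delta$. Affine functions of $W_{i-1}$ are affine functions of $z_i$. Hence $\hat g(W_{i-1})=\sqrt\gamma\,\hat\psi(z_i)$, where $\hat\psi$ is the fit of $y_i$ on $z_i$ over the first segment. Since $\operatorname{Cov}(z)\succeq c\,\mathrm{Id}$, the coefficients of $\hat\psi$ are within $O(\delta)$ of those of $\psi_\gamma$. Both $\hat\Sigma$ and $S$ equal $S_\gamma+O(\delta\sqrt\gamma)$.

Expanding the Gaussian densities gives
$$\begin{aligned}\frac{\log\Lambda_n}{\gamma(n-m)}={}&\frac1{n-m}\sum_{i=m+1}^n\Big(\hat\psi(z_i)^\top\hat\Sigma^{-1}y_i-\tfrac12\|\hat\psi(z_i)\|^2_{\hat\Sigma^{-1}}\Big)-\frac{\|\bar g\|^2_{\hat\Sigma^{-1}}}{2\gamma}\\&-\frac{1}{2\gamma}\Big(\operatorname{Tr}(\hat\Sigma^{-1}S)-\log\det(\hat\Sigma^{-1}S)-d\Big).\end{aligned}$$
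The first term is $I_\gamma+O(\delta)$, because the residual of $\psi_\gamma$ is orthogonal to affine functions of $z$. The second is $O(\delta^2)$. The third is $O(\|S-\hat\Sigma\|^2/\gamma)=O(\delta^2)$. Thus
$$\log\Lambda_n\ge(1-O(\delta))(1-\varepsilon)\,\gamma nI_\gamma .$$
On the other hand, $j\le C\log n\le C\log(e^e+1/\gamma)\log(e+\gamma n)$, so
$$\log(j\log^2j/\alpha)\le(1+\delta)\ell_\gamma+\delta\gamma nI_\gamma+C .$$
Choose $\kappa'$ with $1/(1-\varepsilon)<\kappa'<\kappa/(1+\varepsilon)$. For small $\delta$, the evidence condition holds as soon as $\gamma n\ge\kappa'\ell_\gamma/I_\gamma+C$.

*Step 3: the displacement.* On the same event, $\sum_{i\le n}\|g_i\|^2\ge n\operatorname{Tr}\Sigma/2$. Lemma 8 gives $\gamma\|W_n\|^2\le8u+2\|\theta_n^\circ\|^2/\gamma$. If $\gamma n\ge C(1+u)$, the displacement condition therefore holds outside a further event of probability $C(\gamma n)^{-s}$.

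For $v\ge v_0$, the interval $[(v/\gamma-1)/(1+\varepsilon),\ v/\gamma]$ contains a test time. Applying Steps 1–3 at that time proves (6).

*Step 4: the cost.* By (8), the indices $i<v_0/\gamma$ contribute at most $J_\gamma v_0+C(1+u)$ to $\mathbb ER_\tau$. By the Cauchy–Schwarz inequality, Lemma 8, and (6) with $s=4$, the others contribute at most
$$C(1+u)\,\gamma\sum_{i\ge v_0/\gamma}(\gamma i)^{-2}\le C(1+u).$$
If the coin fires, the cost is at most $Cu$. The coin is independent of the noise, and (7) follows. ∎

### D.3. The restart points

**Lemma 14.** *If $s\ge1$ and $p_0+\alpha<r^s$, then $\sup_k\mathbb Eu_k^s<\infty$.*

*Proof.* Let $X=\|\theta_\tau^\circ\|^2/\gamma$ and $\ell=\ell_\gamma$. We first show that
$$\|X\|_{L^s}\le C(1+\sqrt u).\tag{9}$$
Since $X\le G\sqrt{1+\gamma\tau}$, Lemma 8 and (6) give $\|X\|_{L^{2s}}\le C\sqrt{\ell+u}$. This proves (9) unless $\ell$ is large and $u<c_1\ell$, where $c_1$ is a small constant chosen below. In that case we split according to $\tau$.

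- If $\tau\le1/\gamma$, then $X\le2G$.
- If $\tau>c_1\ell/\gamma$, then $\tau$ is a test time. By Lemma 8 and the Cauchy–Schwarz inequality, this range contributes at most $C\sum_{t_j>c_1\ell/\gamma}\mathbb P(\tau\ge t_j)^{1/2}$ to $\mathbb EX^s$. The sum is bounded, by (6), because $v_0\le C\ell$ and the $t_j$ grow geometrically.
- The range $I=(1/\gamma,\ c_1\ell/\gamma]$ contains at most $C\ell$ test times, each with $j\ge ce^\ell$. So $\mathbb Q_0(\tau\in I)\le C\ell e^{-\ell}$ by (4).

It remains to bound the contribution of the last range. Put $n=\lfloor c_1\ell/\gamma\rfloor$. For small $c_1$, Lemma 8 gives $\mathbb ER_n\le C(u+\gamma n)\le\ell/8$. By (1) and Young's inequality, $\sqrt{R_n}$ is a $C$-Lipschitz function of the noise, so $\mathbb P(R_n>\ell/2)\le e^{-c\ell}$. Lemma 9(c) with $h=\ell/4$ and $\eta=1$ now gives $\mathbb P(\tau\in I)\le Ce^{-c\ell}$. By the Cauchy–Schwarz inequality, this range contributes at most $C\ell^{s/2}e^{-c\ell}\le C$. This proves (9).

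The next stage starts with
$$u_+=\frac{\|\theta_\tau\|^2}{r\gamma}\le\frac1r\Big((1-\gamma\mu)^\tau\sqrt u+\sqrt X\Big)^2 .$$
Fix $M,\eta>0$. For small $\gamma$ and large $u$, Lemma 12 and (9) give
$$\mathbb Eu_+^s\le r^{-s}(1+\eta)\big(p_0+\alpha+\eta+e^{-2\mu M}\big)u^s+C(1+u^{s/2}).$$
Choose $\eta$ small and $M$ large, so that the coefficient of $u^s$ is less than one. By (9), we also have $\mathbb Eu_+^s\le C(1+u^s)$ for all $\gamma$ and $u$. Together these bounds give $\mathbb Eu_+^s\le\varrho u^s+C$ for some $\varrho<1$, all small $\gamma$ and all $u$. The second bound also covers the finitely many stages where $\gamma_k$ is not small. Iterating proves the lemma. ∎

### D.4. End of the proof

*Cumulative error.* By (6), every stage ends almost surely. Let $K=\lceil\log N/\lambda\rceil$, so that $\gamma_K\le\gamma_0/N$. After time $n_K$ the step sizes are predictable and at most $\gamma_K$. For $i\le N$, this gives
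$$\mathbb E\big[\|\theta_{n_K+i}\|^2\,\big|\,\text{past at }n_K\big]\le\gamma_Ku_K+N\gamma_K^2\operatorname{Tr}\Sigma\le C(1+u_K)/N .\tag{10}$$
By Lemma 14 with $s=1$, the iterations from $n_K$ on contribute $O(1)$ to $\mathbb ER_N$.

For $k<K$ we have $\ell_{\gamma_k}\le(1+o(1))\log\log N$. Summing (7) over these stages, and using (5) and Lemma 14, we obtain
$$\mathbb ER_N\le\big(2(1-p_0)\kappa+o(1)\big)K\log\log N+CK .$$
Letting $\kappa\downarrow(1+\varepsilon)/(1-\varepsilon)$ proves the first claim.

*Last iterate.* Suppose that $p_0+\alpha<r^2$, and choose $s>2$ with $p_0+\alpha<r^s$. Put $\ell=\log\log N$. By (6) and Lemma 14, $\|\gamma_k\tau_k\|_{L^s}\le C\ell$ for $k<K$. Summing a geometric series gives $\|\gamma_kn_{k+1}\|_{L^s}\le C\ell$, and so
$$\mathbb P(n_{k+1}>N)\le C\big(\ell/(\gamma_kN)\big)^s .$$

On the event $\{n_k\le N<n_{k+1}\}$ we have $\|\theta_N\|^2\le2\gamma_ku_k+2\|\theta^\circ_{N-n_k}\|^2$, where $\theta^\circ$ is the auxiliary chain of stage $k$. The index $N-n_k$ is known at the start of the stage, so this bound has $L^s$ norm at most $C\gamma_k$ on $\{n_k\le N\}$. Hölder's inequality and (10) give
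$$\mathbb E\|\theta_N\|^2\le\frac CN+C\sum_{k<K}\gamma_k\min\Big\{1,\Big(\frac{\ell}{\gamma_kN}\Big)^{s-1}\Big\}.$$
Since $s>2$, the terms decay geometrically on both sides of $\gamma_k\approx\ell/N$. The sum is therefore $O(\log\log N/N)$. ∎
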